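# Dimension-Free Confidence Bounds: How Smooth Must the Link Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GLM-UCB algorithm comes with two exploration radii. One is proved and grows like $\sqrt d$. The other is suggested by a central limit theorem for non-adaptive designs and does not depend on $d$. We ask what the link function must satisfy for a radius of the second kind to be attainable, by any estimator, at a given sample size. The answer is governed by its Hölder smoothness $s$. For balanced, otherwise arbitrary, fixed designs, the critical sample size over links of smoothness $s>1$ is of exact order $(d/\log d)^{s/(s-1)}$. Well above it, a modified quasi-likelihood estimator has the classical linear expansion in every direction. Well below it, no estimator has a bounded radius. We also prove an inverse theorem: an individual link which admits dimension-free bounds after $d^{1+\alpha}$ observations has every smoothness below $1+1/\alpha$. In particular, a nearly linear burn-in is possible exactly for the infinitely differentiable links.

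**Keywords:** generalized linear models, parametric bandits, confidence bounds, bias reduction, polynomial approximation.

## 1 Introduction

In a generalized linear bandit, an arm is described by a vector $m\in\mathbb R^d$ and has mean reward $\mu(m'\theta_*)$, where the link $\mu$ is known and $\theta_*$ is not. The GLM-UCB algorithm of Filippi, Cappé, Garivier and Szepesvári [1] adds to each estimated reward a bonus $\rho\|m\|_{M^{-1}}$, where $M$ is the design matrix. Their regret analysis takes $\rho$ proportional to $\sqrt d$. Their experiments use a value free of $d$, motivated by asymptotic normality under non-adaptive sampling. Both values involve the link only through its extreme slopes. Their regret analysis asks for just one continuous derivative, and it does not require an exponential family.

With a linear link and a fixed design, least squares has a dimension-free radius at every sample size. For other links, the known results require a burn-in. Li, Lu and Zhou [2] treat twice differentiable links when the smallest eigenvalue of $M$ is at least of order $d^2$. For the logistic link, Jun et al. [3] require leverage $O(1/d)$, which takes at least of order $d^2$ observations. Mason, Jun and Jain [4] attribute this cost to the bias of maximum likelihood, and Bae and Lee [5] obtain dimension-free logistic bounds from sample splitting and a one-step correction. More is known under distributional assumptions on the covariates. The jackknife works when $n\gg d^{3/2}$ for i.i.d. data satisfying tail conditions [6], and Gaussian designs can be analyzed with $n$ proportional to $d$ [7].

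These works study particular estimators. We ask instead what the link permits: *given $\mu$, from what sample size does some estimator have a dimension-free radius on every balanced fixed design?*

The first part of the answer is an estimator whose radius is $O(1+\sqrt{d\,h^{s-1}})$ on every design of leverage $h$, for every link of smoothness $s$. The second part is a sharp threshold. Over the class of such links, the best radius is bounded if and only if $d\,h^{s-1}=O(\log^s d)$. The third part is a converse for each individual link, which identifies the burn-in exponent of $\mu$ as $s_\mu/(s_\mu-1)$, where $s_\mu$ is its Hölder exponent. Under the assumptions of [1] alone, the worst-case radius remains at least of order $\sqrt{d/\log d}$ however large the sample. Thus the factor $\sqrt d$ can be almost entirely due to the link, with no adaptivity involved.

Several ideas come from functional estimation. The exponent $s/(s-1)$ is known for smooth functionals of a Gaussian mean [8, 9], and Taylor terms are estimated by products of independent estimates in [10]. Those bounds do not give our results, because for general designs the derivatives of the map from $\mathbb E\sum_k R_km_k/n$ to $\theta_*$ grow with $d$. The logarithmic gain from polynomial approximation, and lower bounds by moment matching, come from [11, 12, 13]. Our main new ingredient is an estimating equation which reduces bias even when the preliminary estimates are far from the truth at some design points.

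Section 2 sets up the model and Section 3 describes the estimator. The results are stated in Section 4 and applied to regret in Section 5. The theorems are proved in Appendix A.

## 2 Generalized Linear Rewards, Fixed Designs

A prime denotes transposition, and $\|x\|_A^2=x'Ax$. A *design* is a deterministic list of nonzero vectors $m_1,\dots,m_n\in\mathbb R^d$ for which $M=\sum_k m_km_k'$ is invertible. For a set $I$ of indices, write $M_I=\sum_{k\in I}m_km_k'$. Put
$$\xi_k=\|m_k\|_{M^{-1}},\qquad h=\max_k\xi_k^2 .$$
We call $h$ the *leverage*. Since $\sum_k\xi_k^2=d$, we have $d/n\le h\le1$. A design is *balanced* when $h=O(d/n)$, as is the case for the optimal designs used in bandit algorithms.

**Assumption 1.** *The link $\mu:[-1,1]\to(0,1)$ is continuously differentiable, and $c_\mu=\min\dot\mu>0$.*

**Assumption 2.** *The numbers $\eta_k=m_k'\theta_*$ lie in $[-1,1]$. The rewards $R_k\in[0,1]$ are independent, with $\mathbb ER_k=\mu(\eta_k)$.*

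Other bounded ranges reduce to these by scaling. We write $\epsilon_k=R_k-\mu(\eta_k)$ and $k_\mu=\max\dot\mu$.

For $s\ge1$, let $D=\lceil s\rceil-1$. We say that $\mu\in C^s$ if $\mu^{(D)}$ exists and is Hölder with exponent $s-D\in(0,1]$. The class $\mathcal C(s,c,L)$ consists of the links satisfying Assumption 1 with $c_\mu\ge c$, for which this Hölder constant and the derivatives of orders $1,\dots,D$ are bounded by $L$. The case $s=1$ corresponds to the link assumption of [1]. We set $\gamma=\min(1,s-1)$. Unless stated otherwise, $C$ is a constant depending only on $(s,c,L)$, whose value may change from line to line.

The *optimal radius* $\rho^*_\mu(d,h)$ is the infimum of the numbers $\rho$ with the following property. For every design in $\mathbb R^d$ of leverage at most $h$, and every $m\in\mathbb R^d$, some possibly randomized estimator $\hat\eta$ satisfies
$$\mathbb P\big(|\hat\eta-m'\theta_*|>\rho\|m\|_{M^{-1}}\big)\le1/4$$
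whenever Assumption 2 holds. The estimator may depend on $\mu$, the design and $m$.

When $|m'\theta_*|\le1$, errors on $m'\theta_*$ and on the reward $\mu(m'\theta_*)$ are equivalent up to the factors $c_\mu$ and $k_\mu$. Our lower bounds use such a vector $m$, so the bounds on the radius also hold in the reward space.

## 3 The Locally Linearized Estimator

Let $\mu\in\mathcal C(s,c,L)$. We need three preparations, which are justified in Section A.1.

First, we extend $\mu$ to $\mathbb R$ so that $\dot\mu\ge c/2$ and the smoothness bounds hold with $C$ in place of $L$. For $s>1$ and $\Omega\ge1$, there is then a smooth function $\mu_\Omega$ such that
$$\|\mu_\Omega-\mu\|_\infty\le C\Omega^{-s},\quad \|\dot\mu_\Omega-\dot\mu\|_\infty\le C\Omega^{1-s},\quad \|\mu_\Omega^{(r)}\|_\infty\le C\Omega^{(r-s)_+}\quad(r\ge1). \tag{1}$$
Here $C$ does not depend on $r$. Moreover, $\dot\mu_\Omega$ is $\gamma$-Hölder with constant $C$.

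Second, a design with $h\le1/(36J^3)$ has an *even split* into $J$ parts, meaning that each part $I$ satisfies $M/(2J)\preceq M_I\preceq2M/J$. Each part is then a design of leverage at most $2Jh$.

Third, we replace $R_k$ by $Y_k=R_k+Z_k$, where the $Z_k$ are independent standard Gaussian variables. Lipschitz functions of $Y$ then concentrate, whatever the reward distributions.

For $s>2$, each observation receives its own link, which depends on $D+1$ preliminary estimates $u=(u_0,\dots,u_D)$ of $\eta_k$. Let $f_k=\mu_{1/\xi_k}$ and $\tau_k=\xi_k^{2/3}$, and define
$$P_k(v,u)=f_k(u_0)+\dot f_k(u_0)(v-u_0)+\sum_{r=2}^D\frac{f_k^{(r)}(u_0)}{r!}\prod_{j=1}^r(u_j-u_0).$$
With $\chi(x)=\min\{1,(2-x)_+\}$, put
$$\Lambda_k(v,u)=f_k(v)+\chi\!\left(\frac{\max\{|v-u_0|,\ \max_j|u_j-u_0|\}}{\tau_k}\right)\big(P_k(v,u)-f_k(v)\big). \tag{2}$$
The locally linearized quasi-likelihood (LLQ) estimator is defined recursively, using a small constant $h_0=h_0(s,c,L)$.

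> **Algorithm 1** LLQ at depth $i$
>
> **Input:** a design and its responses $Y_k$.
>
> 1. If $i=0$ or $h>h_0$, return the solution $\theta$ of $\sum_k(Y_k-\mu(m_k'\theta))m_k=0$.
> 2. Split the design evenly into $D+2$ parts $I_0,\dots,I_D,I$.
> 3. For $j=0,\dots,D$, compute $\theta_j$ by running LLQ at depth $i-1$ on $I_j$.
> 4. With $u_k=(m_k'\theta_0,\dots,m_k'\theta_D)$, return the solution $\theta$ of
> $$\sum_{k\in I}\big(Y_k-\Lambda_k(m_k'\theta,u_k)\big)m_k=0. \tag{3}$$

We denote by $\hat\theta$ the output at depth $\lceil3(s-2)_+\rceil$.

### 3.1 Discussion

**Relation to quasi-likelihood.** At depth zero, this is the estimating equation of [1], applied to the extended link and the perturbed rewards. Its bias arises because $\mu$ is evaluated at a fluctuating argument.

**The role of the cutoff.** Where all the estimates of $\eta_k$ agree, $\Lambda_k$ is affine in $v$, and the curvature terms are estimated from independent data. Where they disagree, $\Lambda_k$ reverts to the smoothed link. This leaves an error of order $\tau_k^2$. But disagreement is unlikely unless some estimate already has a bias of order $\tau_k$ at that point. In both cases the error inherited from earlier stages is multiplied by a small factor, so no uniformly accurate initial estimate is needed.

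**Computation.** For fixed $s$, the algorithm solves a bounded number of strongly convex problems. By the matrix Chernoff bound [14], a uniformly random partition is even with probability at least $1/2$ when $hJ\log(2dJ)$ is small enough. This covers the polynomially small leverages of main interest here.

## 4 Theoretical analysis

Assumptions 1 and 2 are in force throughout. The quantity which determines the threshold is
$$\Gamma=\frac{d\,h^{s-1}}{\log^s(ed)}.$$
When $h=d/n$, the condition $\Gamma\asymp1$ reads $n\asymp(d/\log(ed))^{s/(s-1)}$.

### 4.1 Confidence Bounds

**Theorem 1** (Radius for Every Design)**.** *Let $s\ge1$ and $\mu\in\mathcal C(s,c,L)$. For every design, every $m\in\mathbb R^d$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|m'(\hat\theta-\theta_*)|\le C\Big(\sqrt{\log(2/\delta)}+\sqrt{d\,h^{s-1}}\Big)\|m\|_{M^{-1}}.$$

One further correction gains a logarithmic factor and removes the effect of the added noise. Let $H=\sum_k\dot\mu(\eta_k)m_km_k'$.

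**Theorem 2** (Radius at the Threshold)**.** *Let $s>1$ and $\mu\in\mathcal C(s,c,L)$.*

*(a) For every $\Gamma_0>0$, each design with $\Gamma\le\Gamma_0$ admits an estimator $\check\theta$ such that, for all $m$,*
$$\|m'(\check\theta-\theta_*)\|_{L^2}\le C(s,c,L,\Gamma_0)\,\|m\|_{M^{-1}}.$$

*(b) For every $\varepsilon>0$ there is $\Gamma_1=\Gamma_1(s,c,L,\varepsilon)>0$ such that each design with $\Gamma\le\Gamma_1$ admits an estimator $\check\theta$ with, for all $m$,*
$$\Big\|m'(\check\theta-\theta_*)-m'H^{-1}\sum_k\epsilon_km_k\Big\|_{L^2}\le\varepsilon\|m\|_{M^{-1}}.$$

The coefficients $m'H^{-1}m_k$ are at most $C\sqrt h\,\|m\|_{M^{-1}}$ in absolute value. Hence, if $\Gamma\to0$ and the reward variances are bounded below, Lindeberg's theorem gives asymptotic normality with the usual sandwich variance. In a canonical model this variance is $\|m\|^2_{H^{-1}}$. This is the approximation behind the tuning in Section 4.2 of [1], now valid for growing $d$ and arbitrary designs.

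### 4.2 Lower Bounds

The next two theorems hold even if the rewards are known to be Bernoulli.

**Theorem 3** (Sharpness of the Threshold)**.** *For each $s\ge1$ there are $c_s,L_s>0$ with the following property. For all integers $d,N\ge1$ and $h=1/N$, some $\mu\in\mathcal C(s,1/5,L_s)$ satisfies*
$$\rho^*_\mu(d,h)\ge c_s\sqrt\Gamma-10.$$

For $s>1$, Theorems 2(a) and 3 show that the worst radius over this class stays bounded exactly when $\Gamma$ does. For $s=1$, the lower bound is of order $\sqrt{d/\log d}$ for every $N$.

The link in Theorem 3 depends on $d$ and $N$. The last theorem concerns one fixed link.

**Theorem 4** (Inverse Theorem)**.** *Let $\mu$ satisfy Assumption 1 and let $\alpha>0$.*

*(a) If $\mu\in C^{1+1/\alpha}$, then $\rho^*_\mu(d,d^{-\alpha})$ is bounded in $d$.*

*(b) If $\rho^*_\mu(d,d^{-\alpha})\le d^{o(1)}$, then $\mu\in C^s$ for every $1\le s<1+1/\alpha$.*

Writing $s_\mu=\sup\{s:\mu\in C^s\}$, we obtain
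$$\inf\Big\{\alpha>0:\ \sup_d\rho^*_\mu(d,d^{-\alpha})<\infty\Big\}=\frac1{s_\mu-1}.$$
For balanced designs, leverage $d^{-\alpha}$ corresponds to about $d^{1+\alpha}$ observations. This gives the following burn-in exponents.

| Link | $s_\mu$ | Exponent of $d$ |
|---|---|---|
| Derivative not Hölder of any order | $1$ | $\infty$ |
| Laplace distribution function | $2$ | $2$ |
| Cubic spline with a jump in its third derivative | $3$ | $3/2$ |
| Logistic, probit, any $C^\infty$ link | $\infty$ | $1$ |

## 5 Application to Regret

Consider $K$ fixed arms with $|m_a'\theta_*|\le1$. Each pull of arm $a$ yields an independent reward in $[0,1]$ with mean $\mu(m_a'\theta_*)$. Let $\mathrm{Regret}_T$ be the sum of the gaps in mean reward of the arms played in $T$ rounds.

**Corollary 1.** *If $s>2$ and $\mu\in\mathcal C(s,c,L)$, there is a policy for which, with probability at least $1-\delta$,*
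$$\mathrm{Regret}_T\le C\Big(\sqrt{dT\log(2KT/\delta)}+d^{1+1/s}\Big).$$

*Proof.* We use phased elimination [15, Ch. 22]. In phase $i\ge1$, work in the span of the active arms, of dimension $d_i\le d$. Play a multiset of $n=2^id$ active arms which maximizes $\det M$.

As in [16], exchanging $m_k$ for an active arm $m$ cannot increase the determinant, so
$$(1+\|m\|_{M^{-1}}^2)(1-\xi_k^2)+(m'M^{-1}m_k)^2\le1.$$
Summing over $k$ gives $\|m\|^2_{M^{-1}}\le d_i/(n-d_i+1)\le2^{1-i}$.

Given the past, the design of the phase is fixed. By Theorem 1 and a union bound, with probability at least $1-\delta$, every completed phase estimates all the active $m_a'\theta_*$ to within
$$w_i=C\Big(\sqrt{2^{-i}\log(2KT/\delta)}+\sqrt d\,2^{-is/2}\Big).$$
Discard the arms whose estimate is more than $2w_i$ below the largest one. An optimal arm survives, and each survivor has gap at most $4k_\mu w_i$. The regret is therefore at most
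$$2d+\sum_{i:\,2^id\le T}2^{i+1}d\,\min(1,4k_\mu w_i).$$
Since $s>2$, we have $\sum_i2^i\min(1,\sqrt d\,2^{-is/2})\le Cd^{1/s}$, and the bound follows. ∎

For logistic bandits, [4] prove a lower-order term of order $d^2$ and conjecture that bias correction can bring it to $d^{4/3}$. Corollary 1 has a smaller power of $d$ for every link with $s>3$. It does not reproduce their refined dependence on the slopes of the link.

## 6 Conclusions

The smoothness of the link determines when a dimension-free exploration bonus becomes available, and its Hölder exponent can in turn be recovered from the burn-in. The threshold is sharp up to constants over each Hölder class, and sharp in the exponent for each link.

Some questions remain. When $\Gamma$ is large, the radii in Theorems 1 and 3 differ by a factor $\log^{s/2}(ed)$. We have not optimized the constants, which may grow quickly with $s$ and $1/c$. Finally, the confidence bounds concern fixed designs. They apply to phased policies, but they do not validate the tuned bonus along the fully adaptive trajectory of GLM-UCB.

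## References

[1] S. Filippi, O. Cappé, A. Garivier, and Cs. Szepesvári. Parametric bandits: The generalized linear case. *NIPS*, 2010.

[2] L. Li, Y. Lu, and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.

[3] K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.

[4] B. Mason, K.-S. Jun, and L. Jain. An experimental design approach for regret minimization in logistic bandits. *AAAI*, 2022.

[5] S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

[6] L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint, 2024.

[7] P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116, 2019.

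[8] A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Mathematics*, 1738, Springer, 2000.

[9] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 57, 2021.

[10] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[12] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

[13] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 2016.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

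[15] T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

[17] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] D. Zimmermann. Elementary proof of logarithmic Sobolev inequalities for Gaussian convolutions on $\mathbb R$. *Ann. Math. Blaise Pascal*, 23, 2016.

[19] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182, 2015.

[20] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

## A Supplementary material: Proofs

Sections A.1–A.4 establish the auxiliary results, from which Section A.5 derives the theorems.

### A.1 Concentration, splitting and smoothing

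We use repeatedly that
$$\Big\|\sum_kx_km_k\Big\|_{M^{-1}}\le\|x\|_2,\qquad\sum_k(m_k'\theta)^2=\|\theta\|_M^2,\qquad|m_k'\theta|\le\xi_k\|\theta\|_M. \tag{4}$$
Suppose that $M_I\succeq aM$ and that the Lipschitz functions $\phi_k$ have slopes at least $c_0>0$. Then $g(\theta)=\sum_{k\in I}\phi_k(m_k'\theta)m_k$ is the gradient of a strongly convex function. It is therefore a bijection and, as in the proof of Proposition 1 of [1],
$$\|\theta-\tilde\theta\|_M\le(ac_0)^{-1}\|g(\theta)-g(\tilde\theta)\|_{M^{-1}}. \tag{5}$$

We also use two facts about a standard Gaussian vector $G$ [17]. If $F$ is $\sigma$-Lipschitz, then $\mathbb P(|F(G)-\mathbb EF(G)|>t)\le2e^{-t^2/(2\sigma^2)}$, and hence $\|F(G)-\mathbb EF(G)\|_{L^q}\le C_q\sigma$. If $F$ is locally Lipschitz and square integrable, the Poincaré inequality gives $\operatorname{Var}F(G)\le\mathbb E\|\nabla F(G)\|_2^2$.

The next lemma, a form of the transport argument of [18], transfers these facts to $Y$.

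**Lemma 1.** *If $R\in[0,1]$ and $Z\sim\mathcal N(0,1)$ are independent, then $R+Z$ is a $3$-Lipschitz function of a standard Gaussian variable.*

*Proof.* Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $F(t)=\mathbb E\Phi(t-R)$ and $z(t)=\Phi^{-1}(F(t))\in[t-1,t]$. Since $z(R+Z)$ is standard Gaussian, it suffices to show that $\dot z\ge1/3$.

The function $\lambda=\varphi/\Phi$ is decreasing and $1$-Lipschitz, and $\lambda(1/2)>1/2$. For $t\le1/2$, we thus have $\dot F(t)\ge\lambda(t)F(t)$, while
$$\varphi(z(t))=\lambda(z(t))F(t)\le(\lambda(t)+1)F(t)\le3\lambda(t)F(t).$$
Hence $\dot z(t)\ge1/3$. For $t\ge1/2$, apply the same argument to $1-R$ and $-Z$. ∎

**Lemma 2.** *If $h\le1/(36J^3)$, the design has an even split into $J$ parts.*

*Proof.* Corollary 1.5 of [19] states that vectors with $\sum_kv_kv_k'=\mathrm{Id}$ and $\|v_k\|_2^2\le h$ can be partitioned into $J$ parts, each satisfying $\|\sum_{k\in I}v_kv_k'\|\le(J^{-1/2}+h^{1/2})^2$. Take $v_k=M^{-1/2}m_k$. This gives $M_I\preceq2M/J$. Subtracting the other $J-1$ parts from $M$ gives
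$$M_I\succeq(1/J-2\sqrt{Jh}-Jh)M\succeq M/(2J).\qquad∎$$

**Lemma 3.** *The extension of $\mu$ and the approximations $\mu_\Omega$ described in Section 3 exist.*

*Proof.* Beyond each endpoint, continue $\mu$ by its tangent line plus its Taylor terms of orders $2,\dots,D$, the latter multiplied by a smooth cutoff equal to one near the endpoint. If the cutoff has width $w$, these terms change the slope by at most $Cw$. A small constant $w$ gives the extension.

Let $\mathcal K$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Let $\mu_\Omega$ be the convolution of $\mu$ with $\Omega\mathcal K(\Omega\,\cdot)$. The kernel has integral one and its moments of positive order vanish, so Taylor's formula gives the first two bounds in (1).

Differentiating $\mu$ inside the convolution gives the third bound for $r\le D$, as well as the Hölder bound on $\dot\mu_\Omega$. For $r=D+1$, put one derivative on the kernel, and use $\int\dot{\mathcal K}=0$ and the Hölder continuity of $\mu^{(D)}$. For larger $r$, apply Bernstein's inequality $\|\dot g\|_\infty\le\Omega\|g\|_\infty$, which holds for bounded $g$ with spectrum in $[-\Omega,\Omega]$. ∎

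### A.2 A bound on the bias

**Proposition 1.** *Let $0\le i\le\lceil3(s-2)_+\rceil$ and $a_i=\min\{\gamma/2+i/6,\ (s-1)/2\}$. For every design, the output $\theta$ of LLQ at depth $i$ is a $C$-Lipschitz function of $Y$, from $\|\cdot\|_2$ to $\|\cdot\|_M$, and*
$$\|\mathbb E\theta-\theta_*\|_M\le C\sqrt d\,h^{a_i}.$$

*Proof.* **The quasi-likelihood step.** Suppose that the algorithm stops at line 1, and let $g(\theta)=\sum_k\mu(m_k'\theta)m_k$. The Lipschitz property follows from (4) and (5). By Lemma 1, $v_k=m_k'\theta$ is a $C\xi_k$-Lipschitz function of a Gaussian vector. Hence
$$|\mathbb E\mu(v_k)-\mu(\mathbb Ev_k)|\le C\,\mathbb E|v_k-\mathbb Ev_k|^{1+\gamma}\le C\xi_k^{1+\gamma}.$$
The estimating equation gives $\mathbb Eg(\theta)=g(\theta_*)$. By (4) and (5),
$$\|\mathbb E\theta-\theta_*\|_M\le C\Big(\sum_k\xi_k^{2+2\gamma}\Big)^{1/2}\le C\sqrt d\,h^{\gamma/2}.$$
This proves the claim when $i=0$. It also proves it when $h>h_0$, with a bias constant depending on $h_0$.

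We now proceed by induction, with $i\ge1$ and $h\le h_0$. Thus $s>2$ and $D\ge2$. Since the split is even, the estimates $\theta_0,\dots,\theta_D$ are $C$-Lipschitz and have bias at most $C\sqrt d\,h^{a_{i-1}}$, both in the norm $\|\cdot\|_M$. They are independent.

**Lipschitz property.** Where the cutoff in (2) is nonzero, all arguments lie within $2\tau_k$ of $u_0$. By (1), the derivatives of $f_k$ of orders $1,\dots,D$ are bounded by $C$, and
$$|f_k^{(D+1)}|\le C\xi_k^{s-D-1}\le C/\xi_k.$$
On that region, $|P_k-f_k(v)|\le C\tau_k^2$, and the partial derivatives of $P_k-f_k(v)$ are bounded by $C(\tau_k+\tau_k^D/\xi_k)\le C\xi_k^{1/3}$. The cutoff is $C/\tau_k$-Lipschitz. Therefore $\psi_k(v,u)=\Lambda_k(v,u)-f_k(v)$ satisfies, on the whole space,
$$|\psi_k|\le C\tau_k^2,\qquad\operatorname{Lip}(\psi_k)\le Ch^{1/6}. \tag{6}$$
For small $h_0$, the slope of $\Lambda_k$ in $v$ is at least $c/4$, so (3) has a unique solution. For two response vectors $Y$ and $\tilde Y$, (4)–(6) give
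$$\|\theta-\tilde\theta\|_M\le C\|Y-\tilde Y\|_2+Ch^{1/6}\sum_j\|\theta_j-\tilde\theta_j\|_M\le C\|Y-\tilde Y\|_2.$$
These Lipschitz constants do not increase when $h_0$ is decreased.

**Error at one design point.** Let $\mathbb E_0$ denote expectation given the responses in $I_0$, and put $\bar\theta=\mathbb E_0\theta$. Fix $k\in I$ and write
$$v=m_k'\theta,\qquad\bar v=m_k'\bar\theta,\qquad u_j=m_k'\theta_j,\qquad\bar u_j=\mathbb Eu_j.$$
Define
$$b_k=|\bar v-\eta_k|+\sum_{j=0}^D|\bar u_j-\eta_k|,\qquad\zeta_k=|u_0-\bar u_0|,\qquad W=|v-\bar v|+\sum_{j=1}^D|u_j-\bar u_j|.$$
Under $\mathbb E_0$, the quantities $b_k$ and $\zeta_k$ are fixed, and Gaussian concentration gives $\mathbb E_0W^q\le C_q\xi_k^q$. We claim that $e_k=\mathbb E_0\Lambda_k(v,u)-\mu(\bar v)$ satisfies
$$|e_k|\le Ch^{1/6}b_k+C\xi_k^s(1+\zeta_k/\xi_k)^{3s}. \tag{7}$$
Since $|f_k-\mu|\le C\xi_k^s$, it suffices to compare $\mathbb E_0\Lambda_k$ with $f_k(\bar v)$.

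*Case 1: $b_k+\zeta_k>\tau_k/2$.* By (6) and $|\ddot f_k|\le C$,
$$|\mathbb E_0\Lambda_k-f_k(\bar v)|\le C\xi_k^2+C\tau_k^2\le C\tau_k^2.$$
If $b_k>\tau_k/4$, this is at most $C\tau_kb_k$. Otherwise $\zeta_k>\tau_k/4$, and then $\xi_k^s(\zeta_k/\xi_k)^{3s}\ge4^{-3s}$. In both cases (7) holds.

*Case 2: $b_k+\zeta_k\le\tau_k/2$.* On the event $\{W\le\tau_k/2\}$, the cutoff equals one and $\Lambda_k=P_k$. Everywhere, $|\Lambda_k-P_k|\le C(1+W)^D$. The Cauchy–Schwarz inequality and Markov's inequality for $W^{6s}$ give
$$\mathbb E_0|\Lambda_k-P_k|\le C(\xi_k/\tau_k)^{3s}=C\xi_k^s.$$
The variable $v$ enters $P_k$ only through a linear term whose coefficient is fixed under $\mathbb E_0$. Also, $u_1,\dots,u_D$ are independent of each other and of the responses in $I_0$. Consequently,
$$\mathbb E_0P_k(v,u)=P_k(\bar v,u_0,\bar u_1,\dots,\bar u_D).$$
Replacing $\bar u_1,\dots,\bar u_D$ by $\bar v$ changes this by at most $C\tau_kb_k$. The result is the Taylor polynomial of $f_k$ of degree $D$ at $u_0$, evaluated at $\bar v$. It differs from $f_k(\bar v)$ by at most
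$$C\xi_k^{s-D-1}(b_k+\zeta_k)^{D+1}\le C\xi_k^{-1}\tau_k^Db_k+C\xi_k^s(\zeta_k/\xi_k)^{D+1}.$$
As $\xi_k^{-1}\tau_k^D\le h^{1/6}$, this proves (7).

**Summation.** Applying $\mathbb E_0$ to (3) gives
$$\sum_{k\in I}\big(\mu(m_k'\bar\theta)-\mu(\eta_k)\big)m_k=-\sum_{k\in I}e_km_k.$$
By (4), (5) and (7),
$$\|\bar\theta-\theta_*\|_M\le Ch^{1/6}\Big(\|\bar\theta-\theta_*\|_M+\sum_j\|\mathbb E\theta_j-\theta_*\|_M\Big)+C\Big(\sum_{k\in I}\xi_k^{2s}(1+\zeta_k/\xi_k)^{6s}\Big)^{1/2}.$$
The constant here involves the Lipschitz constants but not the bias constants, and the depth is bounded. We may therefore fix $h_0$ so that $Ch_0^{1/6}\le1/2$ at every depth, and absorb the term $\|\bar\theta-\theta_*\|_M$ on the right.

Now take expectations, using $\mathbb E(1+\zeta_k/\xi_k)^{6s}\le C$ and $\sum_k\xi_k^{2s}\le dh^{s-1}$. We obtain
$$\|\mathbb E\theta-\theta_*\|_M\le\mathbb E\|\bar\theta-\theta_*\|_M\le C\sqrt d\,\big(h^{a_{i-1}+1/6}+h^{(s-1)/2}\big)\le C\sqrt d\,h^{a_i}.\qquad∎$$

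### A.3 A correction of logarithmic degree

**Proposition 2.** *Let $s>1$, $\Gamma_0>0$, and let $J\ge8$ be an integer. There are $h_1,C'>0$, depending only on $(s,c,L,\Gamma_0,J)$, such that each design with $\Gamma\le\Gamma_0$ and $h\le h_1$ admits an estimator $\check\theta$ satisfying, for all $m$,*
$$\Big\|m'(\check\theta-\theta_*)-m'H^{-1}\sum_k\epsilon_km_k\Big\|_{L^2}\le\Big(\frac{C_0}{\sqrt J}+C'\big(\sqrt\Gamma+h^{\gamma/10}\big)\Big)\|m\|_{M^{-1}},$$
*where $C_0$ depends only on $(s,c,L)$.*

*Proof.* In this proof, $C$ may also depend on $\Gamma_0$ and $J$, and $h_1$ is chosen last. Normalize $\|m\|_{M^{-1}}=1$ and let $\ell=\lceil\log(1/h)\rceil$. Since $\sqrt d\,h^{s-1}\le C\Gamma$, we have $\log(ed)\le C\ell$, and hence
$$dh^{s-1}\le C\Gamma\ell^s. \tag{8}$$

**Construction.** Split the design evenly into $J$ parts. Run LLQ at full depth on the first part to obtain $\theta_0$. Split the second part evenly into $\ell$ pieces, and run LLQ on them to obtain $\theta_1,\dots,\theta_\ell$. Lemma 2 allows both splits when $h_1$ is small. The union $I$ of the remaining parts satisfies $M-M_I\preceq4M/J$.

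By Proposition 1 and Lemma 1, the $\theta_j$ are functions of independent Gaussian vectors. In the norm $\|\cdot\|_M$, the Lipschitz constant is $C$ for $\theta_0$ and $C\sqrt\ell$ for the others. Each bias is at most $C\sqrt\ell\sqrt{d(\ell h)^{s-1}}\le C\ell^s$.

For $k\in I$, put
$$u_{kj}=m_k'\theta_j,\qquad b_k=\sum_{j=0}^\ell|\mathbb Eu_{kj}-\eta_k|,\qquad\zeta_k=|u_{k0}-\mathbb Eu_{k0}|.$$
Then
$$\|b\|_2\le C\ell^{s+1},\qquad b_k\le C\ell^{s+1}\xi_k,\qquad\|\zeta_k\|_{L^q}\le C_q\xi_k. \tag{9}$$

Let $\Omega_k=\kappa\sqrt\ell/\xi_k$, where the small constant $\kappa$ is chosen below. For small $h_1$, we have $\Omega_k^{-1}\le\xi_k$. In this proof $f_k$ denotes $\mu_{\Omega_k}$, so that (1) gives $|f_k^{(r)}|\le C\Omega_k^{r-1-\gamma}$ for all $r\ge2$. Define
$$Q_k(z)=\sum_{r=2}^\ell\frac{f_k^{(r)}(u_{k0})}{r!}\,z_1\cdots z_r.$$
Let $\tilde Q_k$ be its value at $z_j=u_{kj}-u_{k0}$, clipped to $[-t_k,t_k]$, where $t_k=\xi_kh^{\gamma/8}$. The estimator is
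$$\check\theta=\theta_0+\hat H^{-1}\sum_{k\in I}\big(R_k-f_k(u_{k0})-\tilde Q_k\big)m_k,\qquad\hat H=\sum_{k\in I}\dot f_k(u_{k0})m_km_k'.$$

Since $\hat H\succeq(c/8)M$, the weights $w_k=m'\hat H^{-1}m_k$ satisfy $\|w\|_2\le C$. Put
$$g_k=f_k(\eta_k)-f_k(u_{k0})-\dot f_k(u_{k0})(\eta_k-u_{k0}).$$
Direct substitution gives
$$m'(\check\theta-\theta_*)=\sum_{k\in I}w_k\epsilon_k+\sum_{k\in I}w_k(\mu-f_k)(\eta_k)+\sum_{k\in I}w_k(g_k-\tilde Q_k). \tag{10}$$
By (1) and (8), the middle sum is bounded in absolute value by $C(\sum_k\Omega_k^{-2s})^{1/2}\le C\kappa^{-s}\sqrt\Gamma$.

**The last sum: bad indices.** Choose a constant $A$ such that $\mathbb P(\zeta_k>A\sqrt\ell\,\xi_k)\le2h^{2s}$. Call $k$ *good* if $b_k\le\xi_k$ and $\zeta_k\le A\sqrt\ell\,\xi_k$, and *bad* otherwise. This classification is determined by $\theta_0$.

We always have $|g_k-\tilde Q_k|\le C(b_k+\zeta_k)^{1+\gamma}+t_k$. By (9), this has $L^4$ norm at most $C\xi_kh^{\gamma/8}$. Therefore
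$$\mathbb E\sum_{k\text{ bad}}(g_k-\tilde Q_k)^2\le Ch^{\gamma/4}\Big(\sum_{k:\,b_k>\xi_k}\xi_k^2+h^s\sum_k\xi_k^2\Big)\le Ch^{\gamma/4}\ell^{2s+2}. \tag{11}$$

**The last sum: good indices.** Condition on $\theta_0$, and write $\mathbb E_0$ for the conditional expectation. Fix $q=\lceil8s/\gamma\rceil$. For good $k$, the variables $z_j=u_{kj}-u_{k0}$ are conditionally independent. Their conditional $L^q$ norms, and also $|\eta_k-u_{k0}|$, are at most $\beta_k=C_1\sqrt\ell\,\xi_k$, where $C_1$ does not depend on $\kappa$.

Choose $\kappa$ so that $C_1\kappa\le\min(\gamma/4,e^{-s-1})$. Then $\Omega_k\beta_k=C_1\kappa\ell$ and $e^{\Omega_k\beta_k}\le Ch^{-\gamma/4}$. Independence and Minkowski's inequality give, conditionally,
$$\|Q_k(z)\|_{L^q}\le C\Omega_k^{-1-\gamma}e^{\Omega_k\beta_k}\le C\xi_kh^{\gamma/4},\qquad\|\partial_jQ_k(z)\|_{L^q}\le C\Omega_k^{-\gamma}e^{\Omega_k\beta_k}\le Ch^{\gamma/4}. \tag{12}$$
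The second bound also holds pointwise on $[-\beta_k,\beta_k]^\ell$.

We compare $\mathbb E_0\tilde Q_k$ with $g_k$ in three steps.

1. Clipping changes the mean by at most $\mathbb E_0|Q_k(z)|^q/t_k^{q-1}\le C\xi_kh^{q\gamma/8}\le C\xi_kh^s$.
2. By independence, $\mathbb E_0Q_k(z)=Q_k(\mathbb E_0z)$. Replacing every $\mathbb E_0z_j$ by $\eta_k-u_{k0}$ changes this by at most $Ch^{\gamma/4}b_k$.
3. By Taylor's formula, the resulting value differs from $g_k$ by at most
$$C\Omega_k^{-1-\gamma}\frac{(\Omega_k\beta_k)^{\ell+1}}{(\ell+1)!}\le C\xi_k(eC_1\kappa)^{\ell+1}\le C\xi_kh^s.$$

Thus $S=\sum_{k\text{ good}}w_k(g_k-\tilde Q_k)$ satisfies
$$|\mathbb E_0S|\le C\big(h^{\gamma/4}\ell^{s+1}+\sqrt d\,h^s\big).$$
Clipping is $1$-Lipschitz, and each of $\theta_1,\dots,\theta_\ell$ is $C\sqrt\ell$-Lipschitz in its own Gaussian vector. The Poincaré inequality, (4) and (12) give
$$\operatorname{Var}_0S\le C\ell\sum_{j=1}^\ell\sum_{k\text{ good}}w_k^2\,\mathbb E_0(\partial_jQ_k(z))^2\le C\ell^2h^{\gamma/2}.$$
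Together with (8) and (11), these bounds show that the last sum in (10) has $L^2$ norm at most $Ch^{\gamma/8}\ell^{s+1}\le Ch^{\gamma/10}$.

**The first sum.** Let $H_I=\sum_{k\in I}\dot\mu(\eta_k)m_km_k'$. Define the deterministic weights $w^I_k=m'H_I^{-1}m_k$ and $w_k^*=m'H^{-1}m_k$. We have
$$\hat H^{-1}m-H_I^{-1}m=\hat H^{-1}\sum_{k\in I}\big(\dot\mu(\eta_k)-\dot f_k(u_{k0})\big)w_k^Im_k.$$
By (1), (4) and (9),
$$\mathbb E\sum_{k\in I}(w_k-w_k^I)^2\le C(\ell^{s+1}\sqrt h)^{2\gamma}.$$
The $\epsilon_k$ with $k\in I$ are centered, bounded, and independent of each other and of $\theta_0$. Replacing $w$ by $w^I$ therefore costs at most $Ch^{\gamma/10}$ in $L^2$.

Finally, $0\preceq H-H_I\preceq4k_\mu M/J$ and $H_I\succeq cM/2$. Hence $\sum_{k\in I}(w_k^I-w_k^*)^2=O(J^{-2})$, and
$$\sum_{k\notin I}(w_k^*)^2=\|H^{-1}m\|^2_{M-M_I}=O(J^{-1}),$$
with constants depending only on $(s,c,L)$. Passing from $\sum_{k\in I}w_k^I\epsilon_k$ to $\sum_kw_k^*\epsilon_k$ thus costs at most $C_0/\sqrt J$. ∎

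### A.4 A lower bound by polynomial approximation

Let $f=\mu^{-1}$, defined on $\mathcal P=[\mu(-1),\mu(1)]$, and let $\nu=\min_{p\in\mathcal P}p(1-p)>0$. For an interval $U\subset\mathcal P$, denote by $\mathcal E_\ell(f;U)$ the uniform distance on $U$ from $f$ to the polynomials of degree at most $\ell$.

**Proposition 3.** *Let $d,N\ge1$ be integers and $\ell=\min\{N,\lceil\log_2(8d)\rceil\}$. Let $U\subset\mathcal P$ be a closed interval of length $w\le\sqrt{\nu\ell/(4eN)}$. For $\lambda\in\mathbb R$, let $\omega$ be the oscillation of $f(p)-\lambda p$ on $U$. Then*
$$\rho_\mu^*(d,1/N)\ge\sqrt{Nd}\;\mathcal E_\ell(f;U)-2|\lambda|-2\sqrt N\,\omega.$$

*Proof.* Take $N$ copies of each standard basis vector, with Bernoulli rewards, and let $m=(1,\dots,1)'/d$. The leverage is $1/N$ and $\|m\|_{M^{-1}}=(Nd)^{-1/2}$. If $p_j$ is the mean reward of the $j$th basis vector, then $m'\theta_*=d^{-1}\sum_jf(p_j)$.

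By the duality between approximation and moment matching [11, 13], there are probability measures $\pi_0,\pi_1$ on $U$ with the same moments up to order $\ell$, such that
$$\int f\,d(\pi_1-\pi_0)=2\mathcal E_\ell(f;U).$$
Under hypothesis $i\in\{0,1\}$, draw the $p_j$ independently from $\pi_i$.

We first show that the hypotheses are hard to distinguish. Fix $p_0\in U$ and put $\nu_0=p_0(1-p_0)$. The likelihood ratio of $N$ Bernoulli$(p)$ variables with respect to Bernoulli$(p_0)$ is
$$\prod_{k\le N}\big(1+(p-p_0)(R_k-p_0)/\nu_0\big).$$
Under $p_0$, the products of the variables $(R_k-p_0)/\sqrt{\nu_0}$ over distinct sets of indices are orthonormal. The squared $L^2$ distance between the two mixed likelihood ratios is therefore
$$\sum_{r=\ell+1}^N\binom Nr\nu_0^{-r}\Big(\int(p-p_0)^r\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{r>\ell}\Big(\frac{eNw^2}{\nu r}\Big)^r\le\frac43\,4^{-\ell}.$$
It is zero if $\ell=N$. Otherwise, the total variation distance is at most $2^{-\ell}$ per coordinate, hence at most $1/8$ for the whole sample. In either case, the two error probabilities of any test sum to at least $7/8$.

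Now let $\hat\eta$ achieve radius $\rho$. Put $\tilde f(p)=f(p)-\lambda p$, and let $\bar R$ be the average of all the rewards. Under hypothesis $i$,
$$\hat\eta-\lambda\bar R-\int\tilde f\,d\pi_i=(\hat\eta-m'\theta_*)+\Big(\frac1d\sum_j\tilde f(p_j)-\int\tilde f\,d\pi_i\Big)-\lambda\Big(\bar R-\frac1d\sum_jp_j\Big).$$
The last two terms together are centered, with standard deviation at most $(\sqrt N\omega+|\lambda|)/(2\sqrt{Nd})$. By Chebyshev's inequality, outside an event of probability $1/4+1/16$, the left side is at most
$$(\rho+2\sqrt N\omega+2|\lambda|)/\sqrt{Nd}$$
in absolute value. Since $\ell\ge1$, the two numbers $\int\tilde f\,d\pi_i$ differ by $2\mathcal E_\ell(f;U)$. If the last display were smaller than $\mathcal E_\ell(f;U)$, we would have a test whose error probabilities sum to at most $5/8$, a contradiction. ∎

### A.5 Proof of the Main Theorems

#### A.5.1 Proof of Theorem 1

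At full depth, the exponent in Proposition 1 is $(s-1)/2$. Hence
$$|m'(\mathbb E\hat\theta-\theta_*)|\le C\sqrt{dh^{s-1}}\,\|m\|_{M^{-1}}.$$
By Proposition 1 and Lemma 1, $m'\hat\theta$ is a $C\|m\|_{M^{-1}}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives the result. ∎

#### A.5.2 Proof of Theorem 2

For (a), take $J=8$. If $h\le h_1$, apply Proposition 2 and note that $m'H^{-1}\sum_k\epsilon_km_k$ has $L^2$ norm at most $\|m\|_{M^{-1}}/c$. If $h>h_1$, the condition $\Gamma\le\Gamma_0$ bounds $d$, and integrating the tail bound of Theorem 1 suffices.

For (b), take $\Gamma_0=1$ and choose $J$ with $C_0/\sqrt J\le\varepsilon/2$. Since $h^{s-1}\le C\Gamma$, a small enough $\Gamma_1\le1$ ensures both $h\le h_1$ and $C'(\sqrt\Gamma+h^{\gamma/10})\le\varepsilon/2$. ∎

#### A.5.3 Proof of Theorem 3

Let $\ell$ be as in Proposition 3 and let $w=\frac18\sqrt{\ell/N}$. Let $\Omega$ be the smallest multiple of $4\pi$ with $\Omega w\ge(\ell+3)\pi$. Then $8\pi\sqrt{\ell N}\le\Omega\le36\pi\sqrt{\ell N}$. Define
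$$f(p)=4p-2+\Omega^{-s}\sin(\Omega p),\qquad p\in[1/4,3/4].$$
This function maps $[1/4,3/4]$ onto $[-1,1]$ and satisfies $3\le\dot f\le5$. Its derivatives up to order $D$, and the Hölder constant of $f^{(D)}$, are bounded in terms of $s$ alone. Therefore $\mu=f^{-1}$ belongs to $\mathcal C(s,1/5,L_s)$ for a suitable $L_s$.

Here $\nu=3/16$, so Proposition 3 applies to any interval $U\subset[1/4,3/4]$ of length $w$. On $U$, the sine takes the values $\pm1$ alternately at $\ell+2$ or more points. Chebyshev's alternation theorem gives $\mathcal E_\ell(f;U)=\Omega^{-s}$. With $\lambda=4$, we have $\sqrt N\omega\le2\sqrt N/\Omega\le1$. Consequently,
$$\rho^*_\mu(d,1/N)\ge\sqrt{Nd}\,\big(36\pi\sqrt{\ell N}\big)^{-s}-10\ge c_s\sqrt\Gamma-10,$$
because $\ell\le4\log(ed)$. ∎

#### A.5.4 Proof of Theorem 4

Part (a) is Theorem 1 with $s=1+1/\alpha$.

For (b), fix $0<\sigma<1+1/\alpha$ and an integer $r>1+1/\alpha$. Constants may now depend on $\mu,\alpha,\sigma$ and $r$. For $j\ge0$, put
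$$N_j=4^j,\qquad d_j=\lfloor N_j^{1/\alpha}\rfloor,\qquad w_j=2^{-j}\min\big\{|\mathcal P|,\sqrt{\nu/(4e)}\big\}.$$
Then $1/N_j\le d_j^{-\alpha}$. The corresponding degrees $\ell_j$ in Proposition 3 are nondecreasing and at most $C(j+1)$. Apply that proposition with $\lambda=0$, so that $\omega\le w_j/c_\mu$. For every interval $U\subset\mathcal P$ of length $w_j$, it gives
$$\mathcal E_{\ell_j}(f;U)\le\frac{\rho_\mu^*(d_j,d_j^{-\alpha})+C}{\sqrt{N_jd_j}}\le C2^{-j\sigma}. \tag{13}$$

We now adapt Bernstein's proof of the inverse theorem of approximation theory. Let $[x,x+rt]\subset\mathcal P$ with $0<rt\le w_0$, and let $i$ be the largest index with $w_i\ge rt$. Choose nested intervals
$$\mathcal P\supset U_0\supset\dots\supset U_i\supset[x,x+rt],\qquad|U_j|=w_j.$$
Let $F_j$ be a best approximation of $f$ on $U_j$ of degree at most $\ell_j$, and set $F_{-1}=0$. By (13), $|F_j-F_{j-1}|\le C2^{-j\sigma}$ on $U_j$.

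Markov's inequality states that a polynomial $F$ of degree at most $\ell$, on an interval of length $w$, satisfies $\|\dot F\|_\infty\le(2\ell^2/w)\|F\|_\infty$. Apply it $r$ times to each $F_j-F_{j-1}$ and sum. On $U_i$, this gives
$$|F_i^{(r)}|\le C\sum_{j\le i}(j+1)^{2r}2^{j(r-\sigma)}\le C(i+1)^{2r}2^{i(r-\sigma)}.$$
Since $2^{-i}\asymp t$, the $r$th forward difference of $f$ satisfies
$$|\Delta_t^rf(x)|\le2^r\sup_{U_i}|f-F_i|+t^r\sup_{U_i}|F_i^{(r)}|\le Ct^\sigma\log^{2r}(e/t).$$
As $\sigma$ was arbitrary, $\sup_x|\Delta_t^rf(x)|=O(t^s)$ for every $s<1+1/\alpha$. For a continuous function on a compact interval and a noninteger $s<r$, this condition is equivalent to $f\in C^s$ [20, Chs. 2 and 6]. The classes $C^s$ are nested, so $f\in C^s$ for all $1\le s<1+1/\alpha$. Since $\dot f\ge1/k_\mu>0$, its inverse $\mu$ has the same smoothness. ∎
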